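# Low rank subspace clustering by averaging: a short proof of polynomial thresholding

Claude

*Autonomous unpublished manuscript*

**Keywords:** Subspace clustering; Low-rank methods; Polynomial thresholding; Singular value decomposition

## Abstract

We study the non-convex problem of splitting a data matrix into noise and a dictionary that nearly expresses itself with low-rank coefficients. Vidal and Favaro proved that its solutions come from a polynomial thresholding of the singular values of the data. We give a short proof of this theorem that describes all the solutions. In an eigenbasis of the coefficient matrix, completing a square removes the dictionary. What remains is a sum of averages of scalar costs, and an average is no smaller than a minimum. No trace inequality, rearrangement, majorization or matrix subdifferential is needed. The same elimination simplifies the scalar problem and gives an exact formula for the threshold in the regime where the original theorem gives bounds.

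## 1. Introduction

Data such as feature trajectories or images of faces often lie near a union of low-dimensional subspaces. A common way to group such data is to write each point as a combination of the points and to apply spectral clustering to the coefficients. When the data matrix $D\in\mathbb R^{M\times N}$ is noisy, Low Rank Subspace Clustering (LRSC) estimates a clean dictionary $A\in\mathbb R^{M\times N}$ together with the coefficients $C\in\mathbb R^{N\times N}$ by solving

$$
(P_3)\qquad \min_{A,C}\; F(A,C)\doteq\|C\|_*+\frac\tau2\|A-AC\|_F^2+\frac\alpha2\|D-A\|_F^2\quad\text{s.t. } C=C^\top .
$$

Here $\alpha,\tau>0$, the norms are the nuclear and Frobenius norms, and the problems are numbered as in Vidal and Favaro (2014). The main result of that paper, its Theorems 3 and 4, solves $P_3$ in closed form from the singular value decomposition (SVD) of $D$.

### 1.1. Prior work on closed-form solutions

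Polynomial thresholding was introduced by Favaro et al. (2011). The proof of Vidal and Favaro (2014) has three stages. The first finds $C$ for fixed $A$ using a reversed form of von Neumann's trace inequality. The second aligns the singular vectors of $A$ and $D$ using von Neumann's inequality itself. Both stages need the equality case of the inequality. The third compares up to three critical points of a scalar function and obtains a threshold from the intermediate value theorem. An approximate threshold is proposed for computation, and it is also used in later work (Song and Wu, 2016).

General results can shorten the first two stages. Yu and Schuurmans (2011) obtain an optimal $C$ for fixed $A$ from a reduction valid for unitarily invariant norms. The second stage is an instance of generalized singular value thresholding (Lu et al., 2015). Deng et al. (2026) derive reductions of both kinds from weak majorization. This route still has two matrix reductions, each resting on a singular value inequality. It also needs further arguments to describe every solution and to locate the threshold.

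The devices we use are classical. Eliminating a variable that enters a cost quadratically is variable projection (Golub and Pereyra, 1973). Squared inner products between two orthonormal bases serve as weights in Hoffman and Wielandt (1953) and in the usual proof of Klein's inequality (see Carlen, 2010). Locating a threshold by comparison with the cost at zero is standard for non-convex penalties (e.g., Marjanovic and Solo, 2012).

### 1.2. Paper contributions

Our contribution is to eliminate $A$ first instead of $C$. This has two effects.

- The reduced scalar cost is affine in the squared data. Both matrix reductions are then replaced by one computation, (9) below, whose equality case can be read off term by term.
- The threshold is found by minimizing a function of the form $s+\rho^2/s$. This gives the formula (10), whose second case appears to be new.

The only matrix theorems used are the spectral theorem and the existence of the SVD. Nothing is assumed about the shape, rank or singular value multiplicities of $D$.

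### 1.3. Paper outline

Section 2 fixes notation and treats the $1\times1$ problem. Section 3 proves the main result. Section 4, on which the main result does not depend, applies the same computation to uncorrupted data and exact constraints. Section 5 concludes.

## 2. Background

### 2.1. Notation

We write an SVD as $D=U\Sigma V^\top$, with $U$ and $V=[v_1,\dots,v_N]$ square and orthogonal. We pad the singular values with zeros to get $\sigma_1,\dots,\sigma_N$. Any orthonormal eigenbasis of $D^\top D$, sorted by decreasing eigenvalue, can serve as $V$.

For $\lambda,\sigma\ge0$, Vidal and Favaro define three functions:

| | $\lambda\le1/\sqrt\tau$ | $\lambda>1/\sqrt\tau$ |
|---|---|---|
| $\mathcal P_\tau(\lambda)$ | $0$ | $1-\frac1{\tau\lambda^2}$ |
| $\phi(\lambda,\sigma)$ | $\frac\alpha2(\sigma-\lambda)^2+\frac\tau2\lambda^2$ | $\frac\alpha2(\sigma-\lambda)^2+1-\frac1{2\tau\lambda^2}$ |
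| $\psi(\lambda)$ | $\lambda+\frac\tau\alpha\lambda$ | $\lambda+\frac1{\alpha\tau\lambda^3}$ |

If $\Lambda$ is an $M\times N$ diagonal matrix with entries $\lambda_i$, padded in the same way, then $\mathcal P_\tau(\Lambda)$ denotes the $N\times N$ diagonal matrix with entries $\mathcal P_\tau(\lambda_i)$.

### 2.2. The scalar problem

For $D=\sigma\ge0$, $A=\lambda$ and $C=c$, the cost of $P_3$ is

$$
f(\lambda,c)=|c|+\frac\tau2(1-c)^2\lambda^2+\frac\alpha2(\sigma-\lambda)^2. \tag{1}
$$

Define

$$
r(c)\doteq\frac{\alpha}{\alpha+\tau(1-c)^2},\qquad g(c,\sigma)\doteq|c|+\frac\alpha2\bigl(1-r(c)\bigr)\sigma^2. \tag{2}
$$

Completing the square gives, for all $c\in\mathbb R$ and all vectors $a,d$ of the same dimension,

$$
|c|+\frac\tau2(1-c)^2\|a\|^2+\frac\alpha2\|d-a\|^2=g(c,\|d\|)+\frac{\alpha}{2r(c)}\|a-r(c)d\|^2. \tag{3}
$$

In particular,

$$
\min_\lambda f(\lambda,c)=g(c,\sigma),\quad\text{attained only at }\lambda=r(c)\sigma. \tag{4}
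$$

For fixed $\lambda\ge0$, the function $f$ is strictly decreasing in $c\le0$ and has derivative $1-\tau\lambda^2(1-c)$ for $c>0$. Hence

$$
\min_c f(\lambda,c)=\phi(\lambda,\sigma),\quad\text{attained only at }c=\mathcal P_\tau(\lambda). \tag{5}
$$

**Lemma 1.** *Let $\sigma\ge0$. The functions $\phi(\cdot,\sigma)$ on $[0,\infty)$ and $g(\cdot,\sigma)$ on $\mathbb R$ attain the same minimum $m(\sigma)$. Their minimizers correspond one to one through $c=\mathcal P_\tau(\lambda)$ and $\lambda=r(c)\sigma$, and they satisfy $\sigma=\psi(\lambda)$.*

**Proof.** The function $f$ is continuous and coercive, so it has minimizers, and by (4) they have $\lambda\ge0$. By (4) and (5), their coordinates are exactly the minimizers of $\phi(\cdot,\sigma)$ and $g(\cdot,\sigma)$, and they are related as stated. Finally, $\sigma=\lambda/r(\mathcal P_\tau(\lambda))=\psi(\lambda)$. $\square$

## 3. Low rank subspace clustering with noisy data

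In Section 3.1 we reduce $P_3$ to the scalar problem, which proves Theorem 3 of Vidal and Favaro (2014). In Section 3.2 we solve the scalar problem, which proves their Theorem 4.

### 3.1. Noisy data and averaging

**Theorem 1.** *The optimal solutions to $P_3$ are exactly the pairs*

$$
A=U\Lambda V^\top,\qquad C=V\mathcal P_\tau(\Lambda)V^\top, \tag{6}
$$

*where $D=U\Sigma V^\top$ is an SVD and $\Lambda$ is diagonal, each $\lambda_i$ being a solution of $\sigma_i=\psi(\lambda)$ that minimizes $\phi(\lambda,\sigma_i)$. The optimal value is $\sum_i m(\sigma_i)$.*

**Proof.** Fix an SVD of $D$ and a feasible pair $(A,C)$. Let $w_1,\dots,w_N$ be an orthonormal basis with $Cw_j=c_jw_j$, and put $q_{ij}=(v_i^\top w_j)^2$. Then

$$
\sum_i q_{ij}=\sum_j q_{ij}=1,\qquad \|Dw_j\|^2=\sum_i q_{ij}\sigma_i^2. \tag{7}
$$

Since $\|C\|_*=\sum_j|c_j|$ and $\|X\|_F^2=\sum_j\|Xw_j\|^2$, we have

$$
F(A,C)=\sum_j\Bigl(|c_j|+\frac\tau2(1-c_j)^2\|Aw_j\|^2+\frac\alpha2\|Dw_j-Aw_j\|^2\Bigr). \tag{8}
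$$

Apply (3) to each term, and then use (7) and the fact that $g(c,\sigma)$ is affine in $\sigma^2$:

$$
F(A,C)\;\ge\;\sum_j g(c_j,\|Dw_j\|)\;=\;\sum_{i,j}q_{ij}\,g(c_j,\sigma_i)\;\ge\;\sum_i m(\sigma_i). \tag{9}
$$

Equality holds throughout if and only if

- (a) $Aw_j=r(c_j)Dw_j$ for all $j$, and
- (b) $c_j$ minimizes $g(\cdot,\sigma_i)$ whenever $q_{ij}>0$.

When $w_i=v_i$ for all $i$, Lemma 1 shows that (a) and (b) say precisely that $(A,C)$ is one of the pairs (6) for this SVD. Thus every pair (6) attains the bound and is optimal. It remains to show that for any optimal pair the two bases can be chosen equal.

Let $(A,C)$ be optimal, so that (b) holds. A nonzero $c$ minimizes $g(\cdot,\sigma)$ for at most one $\sigma$, because $c=\mathcal P_\tau(\lambda)\ne0$ determines $\lambda$, and $\sigma=\psi(\lambda)$. So if $c_j\neq0$, all the $v_i$ that occur in the expansion of $w_j$ have the same singular value, and $w_j$ is an eigenvector of $D^\top D$. The orthogonal complement of these eigenvectors is $\ker C$. It is therefore invariant under $D^\top D$, and the remaining $w_j$ can also be chosen as eigenvectors of $D^\top D$. After sorting, we may take $v_i=w_i$. $\square$

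Notice that the eigenvalues of $C$ never have to be matched in order with the singular values of $D$. The bound $g(c_j,\sigma_i)\ge m(\sigma_i)$ does not depend on $j$, so no rearrangement argument is needed.

### 3.2. Noisy data and the exact threshold

Let $\beta_1(\sigma)=\frac{\alpha}{\alpha+\tau}\sigma$. Let $\beta_3(\sigma)$ be the largest real root, when there is one, of

$$
p(\lambda)=\lambda^4-\sigma\lambda^3+\frac1{\alpha\tau}.
$$

Put $\rho=\sqrt{1+\alpha/\tau}>1$, so that $\rho<2$ if and only if $3\tau>\alpha$, and define

$$
\sigma_*\doteq\begin{cases}\dfrac{\alpha+\tau}{\alpha\sqrt\tau}&\text{if }3\tau\le\alpha,\\[3mm] \dfrac2\alpha\sqrt{(\alpha+\tau)(\rho-1)}&\text{if }3\tau>\alpha.\end{cases} \tag{10}
$$

**Theorem 2.** *For every $\sigma\ge0$, the function $\phi(\cdot,\sigma)$ is minimized by*

$$
\mathcal P_{\alpha,\tau}(\sigma)\doteq\begin{cases}\beta_1(\sigma)&\text{if }\sigma\le\sigma_*,\\ \beta_3(\sigma)&\text{if }\sigma>\sigma_*.\end{cases} \tag{11}
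$$

*The minimizer is unique unless $3\tau>\alpha$ and $\sigma=\sigma_*$. In that case there are exactly two, $\beta_1(\sigma_*)$ and $\beta_3(\sigma_*)$. Moreover, if $3\tau>\alpha$, then*

$$
\frac43\sqrt[4]{\frac3{\alpha\tau}}<\sigma_*<\frac{\alpha+\tau}{\alpha\sqrt\tau}. \tag{12}
$$

**Proof.** Let $\lambda$ and $c=\mathcal P_\tau(\lambda)\in[0,1)$ be corresponding minimizers, as in Lemma 1.

*The two branches.* If $c=0$, then $\lambda=r(0)\sigma=\beta_1(\sigma)$. If $c>0$, then $\lambda>1/\sqrt\tau$. In this range $\partial\phi/\partial\lambda=\alpha(\eta(\lambda)-\sigma)$, where $\eta(x)=x+1/(\alpha\tau x^3)$. Minimality gives $\eta(\lambda)=\sigma$ and $\eta'(\lambda)\ge0$. Since $\eta$ is strictly convex on $(0,\infty)$, it exceeds $\sigma$ to the right of $\lambda$. As $p(x)=x^3(\eta(x)-\sigma)$, this means that $\lambda=\beta_3(\sigma)$.

*The choice of branch.* For $c\in[0,1]$ and $s=2-c$, the definitions in (2) give

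$$
g(c,\sigma)-g(0,\sigma)=c\Bigl(1-\frac{\sigma^2}{h(c)}\Bigr), \tag{13}
$$

where

$$
h(c)=\frac{2(\alpha+\tau)\bigl(\alpha+\tau(1-c)^2\bigr)}{\alpha^2\tau(2-c)}=\frac{2(\alpha+\tau)}{\alpha^2}\Bigl(s+\frac{\rho^2}{s}-2\Bigr).
$$

The function $s+\rho^2/s$ strictly decreases up to $s=\rho$ and strictly increases afterwards. Hence the unique minimizer of $h$ on $[0,1]$ is $c_*=\max(2-\rho,0)$, and substitution gives $h(c_*)=\sigma_*^2$. By (13):

- If $\sigma<\sigma_*$, the only minimizer of $g(\cdot,\sigma)$ is $0$.
- If $\sigma=\sigma_*$, the minimizers are $0$ and $c_*$. They differ exactly when $3\tau>\alpha$.
- If $\sigma>\sigma_*$, then (13) is negative for $c>0$ near $c_*$, so $0$ is not a minimizer.

This proves (11) and the claims about uniqueness.

*The bounds.* Let $3\tau>\alpha$. The upper bound in (12) is the inequality $h(c_*)<h(0)=(\alpha+\tau)^2/(\alpha^2\tau)$. The lower bound is the minimum of $\eta$ on $(0,\infty)$, which is attained only where $\alpha\tau x^4=3$. The minimizer corresponding to $c_*$ is $\lambda_*=(\tau(\rho-1))^{-1/2}$, and $\alpha\tau\lambda_*^4=\frac{\rho+1}{\rho-1}>3$. Therefore $\sigma_*=\eta(\lambda_*)>\min\eta$. $\square$

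The range (12) is the one derived in Eq. (B.32) of Vidal and Favaro (2014). For example, if $\alpha=\tau=1$, it is approximately $(1.755,\,2)$, while (10) gives $\sigma_*=\sqrt{8(\sqrt2-1)}\approx1.820$.

**Corollary 1.** *For any SVD $D=U\Sigma V^\top$, an optimal solution to $P_3$ is*

$$
A=U\mathcal P_{\alpha,\tau}(\Sigma)V^\top,\qquad C=V\mathcal P_\tau(\mathcal P_{\alpha,\tau}(\Sigma))V^\top.
$$

*It is unique unless $3\tau>\alpha$ and $\sigma_*$ is a singular value of $D$. In that case there are two solutions if this singular value is simple, and infinitely many otherwise.*

**Proof.** Optimality follows from Theorems 1 and 2. By (a), an optimal $C$ determines $A$, so we only count the matrices $C$ in (6). If $\phi(\cdot,\sigma)$ has a unique minimizer, then $C$ acts as a prescribed scalar on the $\sigma^2$-eigenspace of $D^\top D$. In the exceptional case, $C$ acts on the $\sigma_*^2$-eigenspace as $c_*$ times an arbitrary orthogonal projection. There are two such projections in dimension one, and infinitely many in higher dimensions. $\square$

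## 4. Low rank subspace clustering in the limiting cases

The other closed-form solutions in Vidal and Favaro (2014) follow from the same computation. We keep the notation of (7) and use one observation:

$$
\text{if } c_j=\gamma_i \text{ whenever } q_{ij}>0,\ \text{ then }\ Cv_i=\sum_j c_j(v_i^\top w_j)w_j=\gamma_iv_i. \tag{14}
$$

### 4.1. Uncorrupted data

Problem $P_1$ is $P_3$ with $A=D$. By (7) and (8), its cost equals

$$
\sum_{i,j}q_{ij}\Bigl(|c_j|+\frac\tau2(1-c_j)^2\sigma_i^2\Bigr).
$$

By (5), the bracket is minimized only at $c_j=\mathcal P_\tau(\sigma_i)$. The matrix $C=V\mathcal P_\tau(\Sigma)V^\top$ attains the resulting lower bound, and by (14) no other does.

Problem $P_2$ minimizes $\|C\|_*$ over symmetric $C$ with $D=DC$. The constraint forces $c_j=1$ whenever $q_{ij}\sigma_i>0$. Thus $\|C\|_*=\sum_{i,j}q_{ij}|c_j|\ge\operatorname{rank}(D)$. Equality requires $c_j=0$ whenever $q_{ij}>0$ and $\sigma_i=0$. The orthogonal projection onto the row space of $D$ attains the bound, and by (14) it is the only solution.

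### 4.2. Noisy data and exact constraints

Problem $P_4$ is $P_3$ with the constraint $A=AC$, which forces $Aw_j=0$ unless $c_j=1$. Hence (9), (a) and (b) remain valid if $g$ is defined with $r(1)=1$ and $r(c)=0$ for $c\ne1$. Now $m(\sigma)=\min(1,\alpha\sigma^2/2)$. The bound is attained by $A=U_1\Sigma_1V_1^\top$ and $C=V_1V_1^\top$, where the subscript retains the singular values larger than $\sqrt{2/\alpha}$. If no singular value equals $\sqrt{2/\alpha}$, each $g(\cdot,\sigma_i)$ has a unique minimizer, so this solution is unique by (14) and (a).

## 5. Discussion and conclusion

We have derived the polynomial thresholding theorem from a completed square and the bound of an average by a minimum. Eliminating $C$ first leaves a non-convex function of the singular values of $A$, which leads to trace inequalities. Eliminating $A$ first leaves a cost that is affine in $D^\top D$, so averaging suffices, and the threshold becomes explicit. The argument relies on the orthogonal invariance of the Frobenius norm. It does not cover the $\ell_1$ penalty for gross errors, which Vidal and Favaro treat by iterative methods.
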